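# Exact Tracking Rates of Projected Model-Free Primal-Dual Methods with Application to Real-Time Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the constraints govern the accuracy of model-free optimization with deterministic exploration. It studies the primal-dual method of Chen, Bernstein, Devraj and Meyn with a projection at every step, whose analysis they left open. For periodic exploration on an arbitrary convex body, the worst-case tracking error is, up to constants, $\alpha+\gamma(\alpha)+\sigma/\alpha$. Here $\alpha$ is the step size, $\sigma$ is the drift, and $\gamma$ is an explicit modulus of the normal cones. For aperiodic exploration and moving sets, the error is $O(\alpha+\sigma/\alpha)$ whenever each local set is either planar and contains a disc of fixed radius, or is given by well-conditioned smooth inequalities. The planar case requires no regularity of the boundary. Dimension two is critical: in dimension three, every exponent of $\alpha$ in $[1/2,1)$ occurs, and no exploration signal improves it. The results give a tracking guarantee for real-time optimal power flow with inverter constraints.

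## I. Introduction

This paper concerns feedback controllers that steer a network along a time-varying optimal trajectory by probing it. To see the difficulty, consider minimizing a strongly convex function $F$ over a convex set $X$. Two measurements at $x_k\pm\epsilon\xi_k$ lead, up to a small bias, to
$$
x_{k+1}=\mathsf{Proj}_X\{x_k-\alpha\,\xi_k\xi_k^{\mathsf T}\nabla F(x_k)\},
$$
where the deterministic signal $\xi_k$ is chosen so that $\xi_k\xi_k^{\mathsf T}$ averages to the identity.

Without the projection, the oscillations cancel and the error is $O(\alpha)$. At a constrained optimum, the iterate keeps oscillating against the boundary. The projection then adds normal vectors taken at different points, and their average need not be close to a normal vector at any nearby point.

Chen, Bernstein, Devraj and Meyn [1] proposed a primal-dual version of this scheme. They obtained a tracking bound of order $\alpha+\sigma/\alpha$, plus bias terms, for an averaged model that projects once per exploration period. They posed the analysis of the actual iteration as an open problem. The present paper answers it with three results.

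1. **The exact rate on every convex body (Theorem 1).** For periodic exploration and a fixed set, one geometric modulus bounds the worst-case error from above and below.
2. **The linear rate for planar and regular constraints (Theorem 2).** The order $\alpha+\sigma/\alpha$ holds for products of planar sets and well-conditioned smooth sets. The sets may move, the exploration may be aperiodic, and strict complementarity is not needed.
3. **The range of rates in dimension three (Theorem 3).** For each $\theta\in[1/2,1)$ there is an example in which every frozen problem is solved to accuracy $O(\alpha)$, while arbitrarily slow drift forces an error of order $\alpha^\theta$.

### Literature Review

The model-based method is analyzed in [2]. Without projection, quasi-stochastic approximation has error $O(\alpha)$ [3], and Lemma 1 below is a discrete form of the Poisson-equation argument used there. Projected extremum seeking is treated in [4], [5], which establish practical stability for schemes with filtered gradient estimates. Random exploration is used in [6].

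For general convex sets, the standard analysis of incremental methods gives a distance of order $\sqrt\alpha$ [7], in line with Tanaka's estimate for reflected paths [8]. Lemma 2 is that argument. For a fixed polyhedron, the reflection map is Lipschitz [9]. The use of a Lyapunov function with flat pieces is inspired by [9], although the constructions here handle curved, nonsmooth and moving boundaries.

The modulus $\gamma$ uses Goldstein's idea of combining subgradients from nearby points [10]. The closest related notion is the Goldstein modulus of Kong and Lewis [11]. Building on [12], they prove its linear growth under assumptions involving a smooth active manifold, in order to analyze a different algorithm. To my knowledge, Theorems 1–3 are new.

*Organization.* Sections II and III describe the problem and the algorithm. Section IV contains the theorems and proofs. Section V treats optimal power flow, and Section VI concludes.

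## II. Network Optimization Framework

At time $k$, the network should solve
$$
\min_x\ f_k(x)+F_k(x)\quad\text{subject to}\quad x_i\in X_{i,k}\ \text{ for all } i,\qquad G_k(x)\le0 .
$$
The function $f_k$ is the sum of the known local costs. The functions $F_k$ and $G_k$ are the output cost and output constraints, composed with the unknown plant map.

Let $z=(x,\lambda)$ and $Z_k=\prod_iX_{i,k}\times D_k$, where $D_k$ is the set of admissible multipliers. With regularization parameters $p,d>0$, the primal-dual operator is
$$
\Phi_k(z)=\big(\nabla f_k(x)+px+a_k(z),\ \ d\lambda-G_k(x)\big),\qquad
a_k(z)=\nabla_x\big[F_k(x)+\lambda^{\mathsf T}G_k(x)\big].
$$
Write $N_Z(z)$ for the normal cone. The *desired trajectory* is the unique $z_k^*\in Z_k$ with
$$
\nu_k^*:=-\Phi_k(z_k^*)\in N_{Z_k}(z_k^*).
$$
The factors in a fixed product decomposition of $Z_k$ are called *blocks*.

**Assumption 1.** The sets $Z_k$ are nonempty, closed and convex, and lie in a compact convex set $\Omega$. Each $\Phi_k$ is $\eta$-strongly monotone on $\Omega$. The maps $\nabla f_k$, and the functions $F_k,G_k$ with their first two derivatives, are bounded and Lipschitz on bounded sets, uniformly in $k$.

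For a linear plant, convex data and nonnegative multipliers, as in [1], one can take $\eta=\min(p,d)$. Nonlinear plants are allowed whenever the assumption holds.

**Assumption 2.** Each of the following changes by at most $\sigma$ per step: the point $z_k^*$; each block, in Hausdorff distance; and $\nabla f_k,\nabla F_k,G_k,\nabla G_k$, uniformly on $\Omega$.

## III. Model-Free Primal-Dual Method

Fix $\alpha,\epsilon\in(0,1]$ and $z_0\in Z_0$. The algorithm of [1] repeats three steps.

**[S1] (exploration).** Measure $\hat F_k^\pm,\hat G_k^\pm$ at the inputs $x_k\pm\epsilon\xi_k$, and $\hat G_k$ at $x_k$. Each measured value has error at most $e_y$.

**[S2] (gradient estimate).** Set
$$
\hat a_k=\frac{\xi_k}{2\epsilon}\Big[\hat F_k^+-\hat F_k^-+\lambda_k^{\mathsf T}(\hat G_k^+-\hat G_k^-)\Big].
$$

**[S3] (projected step).** Set
$$
z_{k+1}=\mathsf{Proj}_{Z_k}\Big\{z_k-\alpha\big(\nabla f_k(x_k)+px_k+\hat a_k,\ \ d\lambda_k-\hat G_k\big)\Big\}. \tag{1}
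$$

**Assumption 3.** The matrices $M_k=\sum_{j<k}(\xi_j\xi_j^{\mathsf T}-I)$ are bounded.

**Remark 1.** This implies that $\xi_k$ is bounded. It holds for the sinusoids $\xi_{k,i}=\sqrt2\sin(\omega_ik+\phi_i)$ with distinct $\omega_i\in(0,\pi)$, whether or not they have a common period. If $\xi_k$ has period $T$, then so does $M_k$.

## IV. Convergence Analysis

Assumptions 1–3 are in force throughout. Put
$$
\delta=\alpha+\epsilon^2+\frac{e_y}{\epsilon}+\frac{\sigma}{\alpha},\qquad W=\lceil1/\alpha\rceil .
$$
The letters $C,c$ denote positive constants that may change from line to line. They depend on the dimensions and on the constants in the hypotheses, including the period when there is one. They never depend on $\alpha,\epsilon,e_y,\sigma$ or $k$.

"After the transient" means for all $k\ge C\alpha^{-1}\log(2/\alpha)$. Since $\Omega$ is bounded, the upper bounds need proof only when $\delta$ is below a small constant, and we assume this in proving them. In particular, $\sigma\le\alpha$.

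### A. Averaged Primal-Dual Step

**Lemma 1.** *Let $\pi_k=(\alpha M_ka_k(z_k),0)$. There are vectors $\nu_k\in N_{Z_k}(z_{k+1})$ and $b_k$ such that*
$$
(z_{k+1}+\pi_{k+1})-(z_k+\pi_k)=-\alpha\big(\Phi_k(z_k)+\nu_k+b_k\big), \tag{2}
$$
*with $|\nu_k|\le C$, $|b_k|\le C\delta$ and $|\pi_k|+|z_{k+1}-z_k|\le C\alpha$.*

*Proof.* Taylor's theorem gives $\hat a_k=\xi_k\xi_k^{\mathsf T}a_k(z_k)+O(\epsilon^2+e_y/\epsilon)$, so the direction in (1) is bounded. Also $\operatorname{dist}(z_k,Z_k)\le C\sigma\le C\alpha$. The projection therefore subtracts a normal vector $\alpha\nu_k$ of length $O(\alpha)$, and $|z_{k+1}-z_k|\le C\alpha$. In the primal coordinates,
$$
\alpha(\xi_k\xi_k^{\mathsf T}-I)a_k(z_k)=\pi_{k+1}-\pi_k-\alpha M_{k+1}\big[a_{k+1}(z_{k+1})-a_k(z_k)\big].
$$
The bracket is $O(\alpha)$, which proves (2). ∎

Define the corrected error $u_k=z_k+\pi_k-z_{k-1}^*$. It differs from $z_k-z_k^*$ by $O(\alpha)$, and
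$$
u_{k+1}-u_k=-\alpha(\nu_k-\nu_k^*+h_k), \tag{3}
$$
where $h_k=\Phi_k(z_k)-\Phi_k(z_k^*)+O(\delta)$. Since $u_{k+1}=z_k-z_k^*+O(\alpha)$, Assumption 1 and Young's inequality give
$$
|h_k|\le C(|u_{k+1}|+\delta),\qquad
\langle u_{k+1},h_k\rangle\ge\tfrac\eta2|u_{k+1}|^2-C\delta^2. \tag{4}
$$

**Lemma 2.** *After the transient, $|u_k|^2\le C(\alpha+\delta^2)$.*

*Proof.* Monotonicity of the normal cone gives
$$
\langle u_{k+1},\nu_k-\nu_k^*\rangle\ge\langle\pi_{k+1},\nu_k-\nu_k^*\rangle\ge-C\alpha .
$$
Combine this with (3), (4) and $|u_{k+1}|^2-|u_k|^2\le2\langle u_{k+1},u_{k+1}-u_k\rangle$. The result is
$$
(1+\alpha\eta)|u_{k+1}|^2\le|u_k|^2+C\alpha(\alpha+\delta^2),
$$
and the claim follows by iteration. ∎

### B. The Exact Rate for Periodic Exploration

For a compact convex set $X\subset\mathbb R^n$, define
$$
\gamma_X(r)=\sup\Big|\mathsf{Proj}_X\Big(x+\sum_\ell\nu_\ell\Big)-x\Big|. \tag{5}
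$$
The supremum is over $x\in X$ and finite families satisfying
$$
x_\ell\in X,\qquad |x_\ell-x|\le r,\qquad \nu_\ell\in N_X(x_\ell),\qquad \sum_\ell|\nu_\ell|\le1 .
$$
By Carathéodory's theorem, $n+1$ terms suffice.

The modulus is nondecreasing, and $\gamma_{X\times Y}\le\gamma_X+\gamma_Y$. For an interval it is $O(r)$. In general $\gamma_X(r)\le\sqrt r$, because the projection $P$ in (5) satisfies
$$
|P-x|^2\le\sum_\ell\langle\nu_\ell,P-x\rangle\le\sum_\ell\langle\nu_\ell,x_\ell-x\rangle\le r .
$$

**Theorem 1.**

*(a) Suppose that $Z_k=Z$ for all $k$ and that $\xi_k$ is periodic. After the transient,*
$$
|z_k-z_k^*|\le C\big(\delta+\gamma_Z(C\alpha)\big).
$$

*(b) Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior. There are $c,\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$ and $\sigma\in[0,\alpha]$, there are a problem on $Z=X\times[0,1]$, an exploration signal of period $2n+2$, and an initial point for which*
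$$
\limsup_{k\to\infty}|z_k-z_k^*|\ge c\big(\alpha+\gamma_X(\alpha)+\sigma/\alpha\big).
$$
*The plant is linear, the measurements are exact, and the constants in Assumptions 1 and 3 depend only on $X$.*

*Proof of (a).* The idea is to compare the iterates with a periodic orbit of a frozen problem. Fix $k_0$, and write $\Phi,a,z^*$ for the data at time $k_0$. Consider
$$
\bar z_{k+1}=\mathsf{Proj}_Z\Big\{\bar z_k-\alpha\Phi(\bar z_k)-\alpha\big((\xi_k\xi_k^{\mathsf T}-I)a(\bar z_k),0\big)\Big\}.
$$
By Brouwer's theorem, this recursion has an orbit with the period $T$ of the exploration. The proof of Lemma 1 gives (2) for this orbit, with normals $\bar\nu_k$, a periodic corrector $\bar\pi_k$, and $\bar b_k=O(\alpha)$.

*Location of the orbit.* The orbit has diameter $O(\alpha)$. Summing (2) over a period gives
$$
\frac1T\sum_{k<T}\bar\nu_k=-\Phi(\bar z_0)+O(\alpha).
$$
Choose a constant $t>0$ with $t|\bar\nu_k|\le1$, and put $P=\mathsf{Proj}_Z(\bar z_0-t\Phi(\bar z_0))$. Applying (5) to the normals $t\bar\nu_k/T$ yields
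$$
|P-\bar z_0|\le\gamma_Z(C\alpha)+C\alpha .
$$
The variational inequalities defining $P$ and $z^*$ give
$$
t\langle\Phi(\bar z_0)-\Phi(z^*),P-z^*\rangle\le\langle\bar z_0-P,P-z^*\rangle\le\langle\bar z_0-P,\bar z_0-z^*\rangle .
$$
Strong monotonicity and Lipschitz continuity then imply $|\bar z_0-z^*|\le C|P-\bar z_0|$. Hence
$$
|\bar z_k-z^*|\le C\big(\alpha+\gamma_Z(C\alpha)\big)\quad\text{for all }k. \tag{6}
$$

*Attraction to the orbit.* For $k_0\le k\le k_0+W$, let $v_k=z_k+\pi_k-\bar z_k-\bar\pi_k$. On this range the data differ from the frozen data by $O(\delta)$. The two correctors contain the same matrix $M_k$, so
$$
|\pi_k-\bar\pi_k|\le C\alpha(|v_k|+\delta).
$$
Monotonicity of $N_Z$ now gives
$$
\langle v_{k+1},\nu_k-\bar\nu_k\rangle\ge-C\alpha(|v_{k+1}|+\delta).
$$
Subtract the two versions of (2), use $v_{k+1}=z_k-\bar z_k+O(\alpha)$, and argue as in Lemma 2. This yields $(1+\alpha\eta)|v_{k+1}|^2\le|v_k|^2+C\alpha\delta^2$, and therefore
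$$
|v_{k_0+W}|\le(1+\eta)^{-1/2}|v_{k_0}|+C\delta .
$$
Together with (6), this shows that $E_k=|z_k-z_k^*|$ satisfies
$$
E_{k_0+W}\le(1+\eta)^{-1/2}E_{k_0}+C\big(\delta+\gamma_Z(C\alpha)\big).
$$
Since $k_0$ is arbitrary, (a) follows.

*Proof of (b).* We realize a nearly extremal configuration in (5) as an orbit of the algorithm. Choose $x$ and $(x_\ell,\nu_\ell)_{\ell=1}^{n+1}$, admissible for $r=\alpha$, such that $\nu=\sum_\ell\nu_\ell$ satisfies
$$
|\mathsf{Proj}_X(x+\nu)-x|\ge\gamma_X(\alpha)/2 .
$$
We may assume $x_1\in\partial X$. Indeed, if $\nu\ne0$ this is a matter of ordering, and otherwise we take all the points equal to a boundary point.

*The orbit.* Let $T=2n+2$. Choose $y_0=x+O(\alpha)$ such that the ball $B(y_0,n\alpha)$ lies in $X$. Define
$$
y_k=g+(1-\alpha)^k(y_0-g)\quad(k\le n),\qquad y_{n+\ell}=x_\ell,\qquad y_T=y_0,
$$
where $g$ solves $Tg=\sum_{k<T}y_k+\nu$. This linear equation has the form $(T-O(\alpha))g=Tx+\nu+O(\alpha)$, so
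$$
g=x+\nu/T+O(\alpha).
$$
For small $\alpha$ we have $|y_0-g|\le1$, and so every $y_k$ lies in $X$.

Let $\bar\nu_k=\nu_\ell$ if $k+1=n+\ell$ with $1\le\ell\le n+1$, and $\bar\nu_k=0$ otherwise. Put
$$
e_k=(y_k-y_{k+1})/\alpha-(y_k-g)-\bar\nu_k,\qquad 0\le k<T.
$$
These vectors are bounded, vanish for $k<n$, and sum to zero. Since $\bar\nu_k\in N_X(y_{k+1})$,
$$
y_{k+1}=\mathsf{Proj}_X\{y_k-\alpha(y_k-g+e_k)\}. \tag{7}
$$

*The exploration.* Write $\xi_k=(\zeta_k,\zeta_k')\in\mathbb R^n\times\mathbb R$. For $n\le k<T$, set
$$
\zeta_k'=\sqrt{T/(n+2)},\qquad \zeta_k=e_k/(\kappa\zeta_k').
$$
Here $\kappa$ depends only on $X$ and is large enough that $Q=\sum_{k=n}^{T-1}\zeta_k\zeta_k^{\mathsf T}\preceq TI$. For $k<n$, set $\zeta_k'=0$ and let the $\zeta_k$ be the columns of $(TI-Q)^{1/2}$. Then $\sum_{k<T}\xi_k\xi_k^{\mathsf T}=TI$. Extend the signal periodically.

*The problem.* Denote the decision variable by $(y,y')\in X\times[0,1]$. Take $p=1$, no output constraints, and
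$$
F_k=\kappa y',\qquad f_k=-\langle g,y\rangle-(\kappa+r_k)y' .
$$
The reference $r_k$ moves back and forth between $1/4$ and $3/4$ at constant speed, taking $\lceil1/\sigma\rceil$ steps per passage. It is constant if $\sigma=0$. The desired trajectory is $(\mathsf{Proj}_X(g),r_k)$, and the first block of (1) is exactly (7).

*The error.* The orbit has diameter at least $n\alpha$, so the limiting error is at least $\alpha/2$.

The function $t\mapsto|\mathsf{Proj}_X(x+t\nu)-x|/t$ is nonincreasing for $t>0$ [13, Lemma 2.2]. The error is therefore also at least $\gamma_X(\alpha)/(2T)-C\alpha$.

Finally, suppose that $\sigma>0$ and the limiting error is below $1/8$. The projection in the last coordinate is then eventually inactive. Summing its recursion over a late upward passage gives $\alpha\sum_k(r_k-y_k')\ge1/4-C\alpha$. Thus the error is at least $c\sigma/\alpha$, and this also holds if the error is at least $1/8$. The three bounds together prove (b). ∎

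**Remark 2.** If $X$ is semialgebraic, then so is $\gamma_X$, by quantifier elimination. A positive semialgebraic function is asymptotic at zero to a multiple of a rational power [14]. Hence $r+\gamma_X(r)\asymp r^\theta$ for a rational $\theta\in[1/2,1]$. With exact measurements and small $\epsilon$, the best step size in Theorem 1 gives a worst-case error of order $\sigma^{\theta/(1+\theta)}$.

### C. Tracking with Planar and Regular Constraints

We now allow moving sets and aperiodic exploration, so there is no periodic orbit to compare with. Let $X_k$ be a block, let $x_k^*$ be the corresponding component of $z_k^*$, and fix $\rho>0$. Consider two types of block.

**(P)** $X_k\subset\mathbb R^2$ contains a disc of radius $\rho$.

**(S)** $X_k=\{x:\varphi_{\ell,k}(x)\le0\text{ for all }\ell\}$ for a fixed finite number of convex functions. On the relevant projection of $\Omega$, their gradients are uniformly bounded and Lipschitz, and their values and gradients change by $O(\sigma)$ per step. Moreover:

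- **(S1)** Each $\nu\in N_{X_k}(x)$ is a nonnegative combination of the gradients of the constraints active at $x$, with coefficients summing to at most $|\nu|/\rho$.
- **(S2)** Each linearly independent family of gradients $\nabla\varphi_{\ell,k}(x_k^*)$ with $\varphi_{\ell,k}(x_k^*)\ge-\rho$ has least singular value at least $\rho$.

Polyhedra with fixed normals, including intervals, satisfy (S1) and (S2). A uniform Slater condition implies (S1). For a time-invariant problem, (S2) always holds for some $\rho$.

Fix $k_0$ after the transient of Lemma 2, and consider the *window* $\mathcal I=\{k_0,\dots,k_0+W-1\}$. Put
$$
R=\delta+\max_{k_0\le k\le k_0+W}|u_k|,\qquad\text{so that}\qquad R^2\le C\delta. \tag{8}
$$
On the window, $X_k$, $x_k^*$ and $\nu_k^*$ change by $O(\delta)$.

Until Theorem 2, vectors denote their components in one block, while $R$ still refers to the full vector. Write
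$$
\Delta_k=x_{k+1}-x_k^*=u_{k+1}-\pi_{k+1},\qquad|\Delta_k|\le CR .
$$

Call a convex function $V$ *adapted* to the block and the window if $|V(u)-|u|^2/2|\le C\delta(|u|+\delta)$ and there are subgradients $w_k\in\partial V(u_{k+1})$ with
$$
|w_k-u_{k+1}|\le C\delta,\qquad
\alpha\sum_{k\in\mathcal I}\big[\langle w_k,\nu_k^*-\nu_k\rangle\big]_+\le C\delta R. \tag{9}
$$
For $V=|u|^2/2$, the argument of Lemma 2 bounds this sum only by $C\alpha$. The purpose of modifying $V$ is to gain the factor $R$.

**Lemma 3.** *A block satisfying (P) at time $k_0$ has an adapted function.*

*Proof.* The sets $Y_k=X_k-x_k^*$ contain $0$ and $\Delta_k$, with normals $\nu_k^*$ and $\nu_k$ at these points. For small $\delta$, comparison of support functions shows that they contain a common disc $B(o,\rho/2)$.

Let $q=C_0\delta\,o$ with $C_0$ large. Convexity gives $q-\pi_{k+1}\in Y_k$, and hence
$$
\langle u_{k+1}-q,\nu_k\rangle\ge0. \tag{10}
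$$
Put $\mu=|\nu_{k_0}^*|$, and let $C_1$ be a large constant.

*Case 1: $\mu\le C_1R$.* Take $V(u)=|u-q|^2/2$. Since $\langle\Delta_k,\nu_k^*\rangle\le0$, we have $\langle w_k,\nu_k^*\rangle\le C\delta|\nu_k^*|\le C\delta R$. Together with (10), this proves (9).

*Case 2: $\mu>C_1R$.* We first bound the total action of the projection. Test the normal $\nu_k$ against the disc, and use $|\Delta_k|\le\rho/4$, which follows from (8). This gives $\frac\rho4|\nu_k|\le-\langle o,\nu_k\rangle$. By (3) and (4), $\alpha\sum_{\mathcal I}\nu_k=O(\mu+R)$. Therefore
$$
\alpha\sum_{k\in\mathcal I}|\nu_k|\le C\mu. \tag{11}
$$

Choose orthonormal coordinates $y=(y',y'')$ in which $\nu_{k_0}^*=(0,-\mu)$. From $\langle y,\nu_k^*\rangle\le0$ we obtain
$$
y''\ge-C\delta|y|/\mu\qquad(y\in Y_k). \tag{12}
$$
Applied to $o-(0,\rho/2)$, this gives $o''\ge\rho/4$ if $C_1$ is large. Applied to $\Delta_k$, it gives $\Delta_k''\ge-C\delta R/\mu\ge-C\delta$.

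Write $u-q=(s,t)$ and define
$$
V(u)=\tfrac12\max\{s^2+t^2,\ \ s^2+\beta_1^2,\ \ \beta_2^2\},\qquad \beta_1=C_2\delta,\quad\beta_2=C_3\delta .
$$
Choose $C_2$ so that $t>-\beta_1$ at every $u_{k+1}$ in the window. Then choose $C_3$ much larger than $C_2$. Let $w_k$ be the gradient of a piece attaining the maximum at $u_{k+1}$. The approximation of $|u|^2/2$ and the first bound in (9) are immediate. We check the second bound piece by piece.

On the third piece, $w_k=0$.

On the first piece, $|t|\ge\beta_1$, so $t>0$. Thus $\langle w_k,\nu_k^*\rangle\le-\mu t+C\delta R\le C\delta R$, and $\langle w_k,\nu_k\rangle\ge0$ by (10).

On the second piece, $w_k=(s,0)$, $|t|\le\beta_1$ and $s^2\ge\beta_2^2-\beta_1^2$. Again $\langle w_k,\nu_k^*\rangle\le C\delta R$. Also $\Delta_k=(s,0)+O(\delta)$, with a constant independent of $C_3$. There are two possibilities.

- If $\Delta_k''\ge0$, the point $\hat y=(\Delta_k''/o'')\,o$ lies on the segment $[0,o]\subset Y_k$ and has norm $O(\delta)$. It has the same height as $\Delta_k$. For large $C_3$, the vector $\Delta_k-\hat y$ is thus a positive multiple of $w_k$, and $\langle w_k,\nu_k\rangle\ge0$.
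- If $\Delta_k''<0$, use $\langle\Delta_k,\nu_k\rangle\ge0$ and $s/\Delta_k'\in[1/2,2]$. With (12), these give
$$
\langle w_k,\nu_k\rangle\ge-2|\Delta_k''|\,|\nu_k|\ge-C\delta R\,|\nu_k|/\mu .
$$

Summing over the window and applying (11) proves (9). ∎

Planarity enters on the second piece: any two horizontal vectors are parallel.

**Lemma 4.** *A block satisfying (S) on the window has an adapted function.*

*Proof.* By (8), only constraints with $\varphi_{\ell,k_0}(x_{k_0}^*)\ge-\rho$ can be active at $x_{k+1}$ or $x_k^*$ during the window. For these constraints, let $g_\ell=\nabla\varphi_{\ell,k_0}(x_{k_0}^*)$, and let $A$ bound their norms. Put $\tau=C_0\delta$ with $C_0$ large, and define
$$
\beta_0=0,\qquad\beta_{j+1}^2=\beta_j^2+\big((A\beta_j+2\tau)/\rho\big)^2,
$$
$$
V(u)=\tfrac12\max_L\big\{|\mathsf{Proj}_{L^\perp}u|^2+\beta_{\dim L}^2\big\}.
$$
Here $L$ ranges over the spans of subfamilies of the $g_\ell$, including $\{0\}$. The function $V$ is convex, and $0\le V(u)-|u|^2/2\le C\delta^2$.

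Let $L$ attain the maximum, put $j=\dim L$, and take $w=\mathsf{Proj}_{L^\perp}u\in\partial V(u)$. Comparison with $\{0\}$ gives $|u-w|\le\beta_j\le C\delta$.

If $g_\ell\in L$, then $\langle g_\ell,w\rangle=0$. Otherwise $\operatorname{dist}(g_\ell,L)\ge\rho$ by (S2), and comparison with $L+\mathbb Rg_\ell$ gives
$$
\frac{\langle g_\ell,w\rangle^2}{\operatorname{dist}(g_\ell,L)^2}\ge\beta_{j+1}^2-\beta_j^2 .
$$
In that case $|\langle g_\ell,w\rangle|\ge A\beta_j+2\tau$, so $\langle g_\ell,u\rangle$ has the same sign and magnitude at least $2\tau$. In both cases,
$$
\langle g_\ell,u\rangle\ge-\tau\ \Rightarrow\ \langle g_\ell,w\rangle\ge0,\qquad
\langle g_\ell,u\rangle\le\tau\ \Rightarrow\ \langle g_\ell,w\rangle\le0. \tag{13}
$$

Now take $u=u_{k+1}$. Write $g=\nabla\varphi_{\ell,k}(x_{k+1})$ and $g^*=\nabla\varphi_{\ell,k}(x_k^*)$, so that $|g-g_\ell|\le CR$ and $|g^*-g_\ell|\le C\delta$.

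If constraint $\ell$ is active at $x_{k+1}$, convexity gives $\langle g,\Delta_k\rangle\ge0$. By (8), $\langle g_\ell,u\rangle\ge-C(\alpha+R^2)\ge-\tau$. Using (13), $w_k=\Delta_k+O(\delta)$ and $\langle g-g^*,\Delta_k\rangle\ge0$, we get
$$
\langle g,w_k\rangle=\langle g_\ell,w_k\rangle+\langle g^*-g_\ell,w_k\rangle+\langle g-g^*,w_k\rangle\ge-C\delta R .
$$

If constraint $\ell$ is active at $x_k^*$, then $\langle g^*,\Delta_k\rangle\le0$, and so $\langle g_\ell,u\rangle\le\tau$. By (13), $\langle g^*,w_k\rangle\le C\delta R$.

By (S1), $\nu_k$ and $\nu_k^*$ are nonnegative combinations of these respective gradients, with bounded coefficients. This proves (9). ∎

**Theorem 2.** *Suppose that on each window, every block satisfies (P) at its start or (S) throughout. Then, after the transient,*
$$
|z_k-z_k^*|\le C\Big(\alpha+\epsilon^2+\frac{e_y}{\epsilon}+\frac{\sigma}{\alpha}\Big).
$$

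*Proof.* On a window, let $V$ be the sum of the adapted functions of the blocks. Convexity and (3) give
$$
V(u_{k+1})-V(u_k)\le\alpha\langle w_k,\nu_k^*-\nu_k\rangle-\alpha\langle w_k,h_k\rangle .
$$
By (4) and (9), $\langle w_k,h_k\rangle\ge\frac\eta2|u_{k+1}|^2-C\delta R$. Sum over $k$, apply (9), and replace $V$ by $|u|^2/2$ at the endpoints. For $k_0\le j\le l\le k_0+W$, this gives
$$
|u_l|^2-|u_j|^2+\eta\alpha\sum_{k=j+1}^{l}|u_k|^2\le C\delta R. \tag{14}
$$

Taking $j=k_0$ shows that $R\le C(|u_{k_0}|+\delta)$. Taking $l=k_0+W$ shows that $|u_j|^2\ge|u_{k_0+W}|^2-C\delta R$ for every $j$. Insert both facts into (14) for the whole window. Since $1\le\alpha W\le2$,
$$
(1+\eta)|u_{k_0+W}|^2\le|u_{k_0}|^2+C\delta R\le(1+\eta/2)|u_{k_0}|^2+C\delta^2 .
$$
Iterating over $O(\log(2/\alpha))$ windows proves the theorem. ∎

**Remark 3.** By Theorem 1(b), the terms $\alpha$ and $\sigma/\alpha$ cannot be improved. The two theorems also imply that $\gamma_X(r)=O(r)$ for every planar convex body.

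### D. The Range of Rates in Dimension Three

For real $m\ge2$, put $\theta=1-1/m$ and
$$
X^m=\{(s,v,t):\ |s|^m\le t,\ \ |v|\le t\le1\}.
$$
On this set, take $p=1$, exact measurements, no output constraints, and
$$
F_k=t,\qquad f_k=-g_ks,\qquad g_k=|\sin(\sigma\sqrt k)|. \tag{15}
$$
The desired point is $\mathsf{Proj}_{X^m}(g_k,0,-1)$, so Assumption 2 holds. The *rotated problem* is obtained by rotating both the set and the cost through $\pi/4$ in the $(v,t)$-plane.

The constraints are smooth and satisfy Slater's condition. If $g_k$ is frozen at any value, Theorem 2 therefore gives an error $O(\alpha)$. However, (S2) is not uniform in that value.

**Theorem 3.**

*(a) $\gamma_{X^m}(r)\le Cr^\theta$. Thus every periodic exploration signal gives an error $O(\alpha^\theta+\delta)$ after the transient.*

*(b) There are $c,\alpha_0>0$, depending only on $m$, with the following property. For every signal satisfying Assumption 3, every $\alpha\le\alpha_0$ and every $\sigma>0$, either (15) or the rotated problem satisfies*
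$$
\limsup_{k\to\infty}|z_k-z_k^*|\ge c\,\alpha^\theta
$$
*from every initial point.*

*Proof of (a).* We may assume that $r$ is small. Take a configuration in (5), with $x=(s,v,t)$ and $\nu=\sum_\ell\nu_\ell$. For any $w\in X^m$, nonexpansiveness gives
$$
|\mathsf{Proj}_{X^m}(x+\nu)-x|\le2|x-w|+\operatorname{dist}(\nu,N_{X^m}(w)). \tag{16}
$$
Let $\mathcal A$ be the set of constraints active at some $x_\ell$. By Slater's condition, $\nu$ is within $O(r)$ of a bounded nonnegative combination of their gradients at $x$.

Suppose $t\le2r$. Then $|s|^{m-1}\le Cr^\theta$, so $\nu$ is within $O(r^\theta)$ of a vector $(0,b,-\mu)$ with $|b|\le\mu\le C$. Take $w=(s,\pm|s|^m,|s|^m)$, with the sign of $b$. Then $|x-w|\le Cr$. The cone $N_{X^m}(w)$ contains $(0,\pm1,-1)$ and a vector within $O(r^\theta)$ of $(0,0,-1)$. Hence (16) is $O(r^\theta)$.

Suppose $t>2r$. Then $\mathcal A$ contains at most one of the side constraints $\pm v\le t$. We find $w\in X^m$ within $O(r)$ of $x$ at which all of $\mathcal A$ is active, so that (16) is $O(r)$.

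- If the top constraint is in $\mathcal A$, replace $t$ by $1$. Replace $s$ or $v$ by its sign if the corresponding constraint is in $\mathcal A$.
- Otherwise, replace $t$ by $|s|^m$ if the curved constraint is in $\mathcal A$. Then set $v=\pm t$ if a side constraint is in $\mathcal A$, and clip $v$ to $[-t,t]$ if not.

The error bound follows from Theorem 1(a).

*Proof of (b).* We show that the side facets absorb a fixed fraction of the force that should act on the curved face.

Let $\tau=1/100$ and $s_*=(\tau\alpha)^{1/m}/2$. The point $(s_*,0,s_*^m)$ is optimal for the parameter
$$
g=s_*+ms_*^{m-1}(1+s_*^m), \tag{17}
$$
which lies in $[0,1]$ for small $\alpha$. There is a sequence of time intervals, with lengths and starting times tending to infinity, on which $g_k\to g$ uniformly.

Let $\mathsf{Av}$ denote the limit of averages over these intervals, along a subsequence on which the finitely many averages below converge. Increments of bounded sequences have average zero, and $\mathsf{Av}[\xi\xi^{\mathsf T}]=I$. Suppressing the time index, we have
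$$
|\xi_2\xi_3|+\tfrac12|\xi_2^2-\xi_3^2|\ge\tfrac12(\xi_2^2+\xi_3^2).
$$
The second term on the left is $|\xi_2\xi_3|$ in the rotated coordinates. We may thus choose the problem so that $\mathsf{Av}|\xi_2\xi_3|\ge1/2$.

Suppose the limiting error is less than $\kappa s_*^{m-1}$, where $\kappa\le1$ will depend only on $m$. On the late intervals, and for small $\alpha_0$,
$$
|s_k-s_*|\le\kappa s_*^{m-1}\le\kappa s_*,\qquad s_k^m\le\tau\alpha,\qquad|v_k|\le t_k\le\tau/10 .
$$
The top constraint is inactive, so the iteration reads
$$
\begin{aligned}
s_{k+1}-s_k&=-\alpha\big(s_k-g_k+\xi_1\xi_3+ms_{k+1}^{m-1}\mu_k\big),\\
v_{k+1}-v_k&=-\alpha\big(v_k+\xi_2\xi_3+\chi_k\big),\\
t_{k+1}-t_k&=-\alpha\big(t_k+\xi_3^2-\mu_k-\mu_k'\big).
\end{aligned} \tag{18}
$$
Here $\mu_k\ge0$ is the multiplier of the curved face, $\mu_k'\ge0$ is the sum of the side multipliers, and $|\chi_k|\le\mu_k'$.

Let $H=\{k:t_{k+1}>\tau\alpha\}$. On $H$ we have $\mu_k=0$. Define
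$$
A_k=[t_k/\alpha-\tau]_+,\qquad B_k=[|v_k|/\alpha-\tau]_+,\qquad J_k=|v_{k+1}-v_k|/\alpha .
$$
Off $H$ we have $A_{k+1}=B_{k+1}=0$. Checking $k\in H$ and $k\notin H$ separately gives
$$
\mathbf 1_H\,\xi_3^2\le\mu_k'+A_k-A_{k+1},\qquad
J_k\le2\tau+2\cdot\mathbf 1_HJ_k+B_k-B_{k+1}.
$$
The first inequality and Cauchy–Schwarz imply $\mathsf{Av}[\mathbf 1_H|\xi_2\xi_3|]\le\mathsf{Av}[\mu']^{1/2}$. By (18), $J_k$ differs from $|\xi_2\xi_3|$ by at most $\mu_k'+\tau/10$. Averaging the second inequality therefore yields
$$
\tfrac12\le3\tau+2\,\mathsf{Av}[\mu']^{1/2}+3\,\mathsf{Av}[\mu'] .
$$
This forces $\mathsf{Av}[\mu']>\tau$.

The third equation of (18) now gives $\mathsf{Av}[\mu]=1+\mathsf{Av}[t]-\mathsf{Av}[\mu']\le1-\tau/2$. Averaging the first equation gives
$$
g\le s_*+s_*^{m-1}\big[\kappa+m(1+\kappa)^{m-1}(1-\tau/2)\big].
$$
For small $\kappa$ the bracket is less than $m$, contradicting (17). The error is therefore at least $\kappa s_*^{m-1}=c\alpha^\theta$. ∎

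**Remark 4.** Since $\sigma$ and $\epsilon$ can be arbitrarily small, Theorem 3(b) shows that the order $\alpha+\sigma/\alpha$ of the averaged model in [1] does not extend to the actual iteration on general convex sets. Together with Theorem 1(a), it also gives $\gamma_{X^m}(r)\asymp r^\theta$. Rational values of $m$ realize every rational exponent in $[1/2,1)$ allowed by Remark 2.

## V. Model-Free Real-Time Optimal Power Flow

In [1, Sec. V], each battery or photovoltaic inverter chooses its active and reactive power from
$$
X_k=\{(P,Q):\ \underline P_k\le P\le\overline P_k,\ \ P^2+Q^2\le S^2\},
$$
where $S>0$ and $-S\le\underline P_k\le0\le\overline P_k\le S$. The substation power enters $F_k$, and the voltage limits enter $G_k$.

These sets degenerate in two ways. At full output, the linear and circular constraints become tangent. At night, a photovoltaic set collapses to a segment. The next result covers both.

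**Corollary 1.** *Consider such a network under Assumptions 1–3, with a fixed box of multipliers and with power limits that change by at most $\sigma$ per step. After the transient,*
$$
|z_k-z_k^*|\le C\big(\alpha+\epsilon^2+e_y/\epsilon+\sigma/\alpha\big),
$$
*uniformly in the power limits. For $\sigma,e_y\in(0,1]$, the choices $\alpha=\sqrt\sigma$ and $\epsilon=e_y^{1/3}$ give an error $O(\sqrt\sigma+e_y^{2/3})$.*

*Proof.* The multiplier box satisfies (S). Fix an inverter and a window.

If $\overline P_{k_0}-\underline P_{k_0}\ge S/2$, the set contains a disc of radius $S/4$, and (P) holds.

Otherwise, for small $\delta$, all feasible points have $|P|\le3S/4$ throughout the window. Any such point with $P^2+Q^2\ge13S^2/16$ has $|Q|\ge S/2$. At these points, the independent families among the gradients $(\pm1,0)$ and $2(P,Q)$ are uniformly well conditioned. This gives (S2). The strip meets the interior of the disc, so the active gradients generate the normal cone. Carathéodory's theorem then gives (S1).

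Theorem 2 now applies. ∎

## VI. Conclusions and Future Work

Under periodic exploration, the worst-case cost of projecting at every step is determined by the modulus (5). For planar and regular constraints, including those of power inverters, the error remains linear in the step size even with moving sets and aperiodic exploration. In dimension three, every exponent between $1/2$ and $1$ occurs.

Two questions remain open. The upper bound in Theorem 1 requires a fixed set and periodic exploration, and it is not known here whether $\gamma$ also governs the general case. The matching lower bound uses a signal constructed for the set and the step size. Theorem 3 removes that dependence for one family of sets, and it would be useful to know when the same can be done for others.
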